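\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UT}{\mathsf{UT}}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\ST}{\mathcal{ST}}
\newcommand{\LP}{\mathcal{LP}}
\newcommand{\PHT}{\mathcal{PHT}}

\title{A Short Proof of the Tight Static Threshold Guarantee\\ in the Prophet Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the prophet secretary problem, independent non-negative values with known distributions are revealed in uniformly random order, and up to $k$ of them can be accepted on arrival. Arnosti and Ma proved that a single threshold, with random tie-breaking, earns at least a fraction $\gamma_k=1-e^{-k}k^k/k!$ of the expected offline optimum, and even of its ex-ante relaxation. Their threshold accepts $k\gamma_k$ values on average, and no static threshold rule has a better worst-case guarantee.

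We give a short, self-contained proof of this theorem for every $k$. The original proof solves an optimization problem over sums of Bernoulli variables and then passes to a Poisson limit. We compare the given instance with the Poisson distribution directly, using the classical fact that their tail probabilities cross at most once. That fact follows in a few lines from Rolle's theorem. The same comparison proves a conjecture of Arnosti and Ma: the guarantee $\gamma_k$ also holds when the threshold is set so that the probability of accepting $k$ values equals $\Pr(\mathrm{Pois}(k)\ge k)$.
\end{abstract}

\section{Introduction}

There are $k$ identical items and $n>k$ applicants, each of whom wants one item. Applicant $i$ has a value $V_i\ge0$, which is revealed when she arrives. She must be served or turned away on the spot, and the goal is to maximize the expected total value of those who are served.

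\textbf{The prophet secretary problem.} Throughout, the values are independent, with known distributions that need not be identical. The arrival order is uniformly random and independent of the values. This model is due to \citet{EHLM17}.

\textbf{Static threshold policies.} Such a policy consists of a threshold $t\ge0$ and a tie-breaking probability $\rho\in[0,1]$. Applicant $i$ is \emph{eligible} if $V_i>t$, or if $V_i=t$ and her own independent coin of bias $\rho$ lands heads. Eligible applicants are accepted until the items run out.

\textbf{Key question and contributions.} \citet{AM22} determined the exact worst-case performance of these policies. The hard part of their proof is to show that the worst case has a Poisson number of eligible applicants. Can this be seen without searching for the worst case?

Our main contribution is a proof that does so. The risk of wasting items depends only on the probabilities that at least $j$ applicants are eligible, for $j\le k$. The risk of turning away an eligible applicant is controlled by the same probabilities for $j\ge k$. This sequence of probabilities crosses its Poisson counterpart at most once, from above. Hence a policy that matches the Poisson distribution on the first risk does at least as well on the second. The same argument also settles a conjecture from their paper.

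\textbf{Terminology and notation.} We keep the vocabulary of \citet{AM22}. An \emph{instance} consists of $k$ and the $n$ distributions. \emph{Demand} $D$ is the number of eligible applicants, \emph{utilization} is $\min(D,k)/k$, and the \emph{stockout probability} is $\Pr(D\ge k)$. A policy's \emph{performance} is the expected total value it accepts. The \emph{prophet's value} is the expected total of the $k$ largest values. The \emph{ex-ante value} is a larger benchmark, which respects the limit of $k$ items only on average (Definition~\ref{def:values}). We write $Z_\lambda$ for a Poisson variable with mean $\lambda$, and set
\[
\gamma_k=1-\Pr(Z_k=k)=1-e^{-k}\frac{k^k}{k!}.
\]

\subsection{The Upper Bound}

Static thresholds cannot guarantee more than $\gamma_k$.

\begin{theorem}[\citealp{AM22}]\label{thm:ub}
Let $k\ge1$ and $\varepsilon>0$. On some instance with identically distributed values, every static threshold policy earns less than $\gamma_k+\varepsilon$ times the prophet's value.
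\end{theorem}

For completeness we include a condensed form of their argument, applied to a minor variant of their example.

\begin{example}\label{ex:hard}
Let $V_i=1+nWB_i$, where the $B_i$ are independent Bernoulli variables with mean $1/n^2$, and $W=k\,\Pr(Z_k<k)/\Pr(Z_k>k)$.
\end{example}

\subsection{The Matching Lower Bound}

The next statement is the main theorem, and the one for which we give a new proof.\footnote{It is Theorem 2 in the version of \citet{AM22} dated June 7, 2022, together with the ex-ante strengthening noted after it. The statement there prints the target utilization as $k$. The surrounding text and the proof use $\gamma_k$.}

\begin{theorem}[\citealp{AM22}]\label{thm:main}
On every instance, a static threshold policy with expected utilization $\gamma_k$ earns at least $\gamma_k$ times the ex-ante value, and therefore at least $\gamma_k$ times the prophet's value.
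\end{theorem}

\begin{remark}\label{rem:exist}
Such a policy always exists. Let $u(t,\rho)$ be expected utilization. The function $u(\cdot,0)$ is right-continuous and decreases to $0$. Its left limit at $t>0$ is $u(t,1)$, and $u(0,1)=1$. So the least $t\ge 0$ with $u(t,0)\le\gamma_k$ has $u(t,1)\ge\gamma_k$, and continuity in $\rho$ gives a policy with $u(t,\rho)=\gamma_k$.
\end{remark}

\subsection{Thresholds Based on the Stockout Probability}

\citet[Section 5.2]{AM22} close their paper by proposing another rule for setting the threshold, which they conjecture to be optimal as well. We confirm this.

\begin{theorem}\label{thm:stockout}
On every instance, a static threshold policy with stockout probability $\Pr(Z_k\ge k)$ earns at least $\gamma_k$ times the ex-ante value, and therefore at least $\gamma_k$ times the prophet's value.
\end{theorem}

The argument of Remark~\ref{rem:exist} shows that this policy also exists.

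\subsection{A Crossing Property of Bernoulli Sums}

Both guarantees rest on one property of demand: once its tail is at or below a Poisson tail, it stays below.

\begin{lemma}\label{lem:cross}
Let $D$ be a sum of finitely many independent Bernoulli variables, let $\lambda>0$, and let $1\le j<\ell$ be integers. If $\Pr(D\ge j)\le\Pr(Z_\lambda\ge j)$, then $\Pr(D\ge\ell)<\Pr(Z_\lambda\ge\ell)$.
\end{lemma}

No relation between $\lambda$ and $\E[D]$ is assumed. The lemma holds because the ratio $\Pr(D=m)/\Pr(Z_\lambda=m)$ is log-concave in $m$, so it cannot fall and then rise. This reasoning is classical (see Section~\ref{sec:background}), and we write it out in full.

\subsection{Roadmap}

Section~\ref{sec:lit} credits the ideas we use and compares our proof with earlier ones. Sections~\ref{sec:main} and~\ref{sec:stockout} prove Theorems~\ref{thm:main} and~\ref{thm:stockout}, and Section~\ref{sec:disc} gives two further uses of the method. Appendix~\ref{app:ub} proves Theorem~\ref{thm:ub}, and Appendix~\ref{app:main} proves the two lemmas. The whole proof of the main theorem consists of Section~\ref{sec:main} and Appendix~\ref{app:main}.

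\section{Literature Review}\label{sec:lit}

\subsection{Static Thresholds and Log-Concavity}\label{sec:background}

\textbf{Static thresholds.} \citet{SC84} showed that for one item, a threshold earns half of the prophet's value in any arrival order. Her analysis splits an accepted value into the threshold and the excess above it. \citet{CDL21} carried this split over to $k$ items, and \citet{AM22} adapted it to random order. Our Lemma~\ref{lem:risks} is their Lemma 1, with essentially their proof.

\textbf{Relative log-concavity.} A Bernoulli sum is log-concave relative to the Poisson distribution, or \emph{ultra-log-concave}. This is a weak form of Newton's inequalities, and deriving it from Rolle's theorem is standard \citep{HLP52}. The method of comparing distributions by counting sign changes appears in \citet{KN63}, and \citet{W85} applies it to log-concave ratios. \citet[Sections 2.1 and 3]{Yu10} presents both steps for distributions with equal means. Lemma~\ref{lem:cross} is this argument without the condition on the means, and we claim no novelty for it.

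In online allocation, the closest use of the tool that we know of is by \citet[Lemma 4]{ANN26}. In their study of stationary contention resolution schemes, they use the same log-concave ratio for a Poisson comparison between distributions truncated at $k$.

\subsection{Comparison to Existing Proofs}

\textbf{Special cases.} The guarantee $\gamma_k$ is due to \citet{Yan11} for identically distributed values, and to \citet{EHKS18} for $k=1$. \citet{CSZ21} give another proof for $k=1$. For identically distributed values, \citet{JMZ22} use linear programming duality to find the tight ratio for each $n$ and $k$, which yields a different proof of Theorem~\ref{thm:ub}.

\textbf{The general case.} The only earlier proof of Theorem~\ref{thm:main} that we know of is the original one, which builds on the method of \citet{CDL21}. After the reduction in Lemma~\ref{lem:risks}, it minimizes the expected acceptance rate over all eligibility probabilities with the prescribed utilization. This takes three stages.
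\begin{enumerate}
\item A constrained problem in two of the probabilities is analyzed case by case.
\item Its coefficients are signed using log-concavity and a hazard rate inequality, which shows that a binomial distribution is a minimizer.
\item The binomial parameter is bounded using a theorem of \citet{H56}, and Le Cam's theorem gives the limit as $n\to\infty$.
\end{enumerate}
We replace all three stages by Lemma~\ref{lem:cross} and an averaging step. The new observation is that utilization and the acceptance rate involve tail probabilities on opposite sides of $k$, so that a single crossing suffices.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Fix an instance and a static threshold policy. Let $X_i$ indicate that applicant $i$ is eligible. The pairs $(V_i,X_i)$ are independent, so $D=\sum_iX_i$ is a sum of independent Bernoulli variables.

\begin{definition}\label{def:values}
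We write $\ST$ for the policy's performance and $\PHT$ for the prophet's value. The \emph{ex-ante value} $\LP$ is the supremum of $\E[\sum_iV_iY_i]$ over random variables $Y_i\in[0,1]$ with $\E[\sum_iY_i]\le k$. The $Y_i$ may depend on all of the values and on additional randomness.
\end{definition}

The prophet's choices are feasible here, so $\PHT\le\LP$. For given means $x_i=\E[Y_i]$, it is best to accept each applicant on her top $x_i$ quantile. Thus $\LP$ is the LP relaxation used by \citet{AM22}.

\subsection{The Two Risks}

For integers $d\ge0$, define
\[
\UT(d)=\min\Big(1,\frac dk\Big),\qquad \AR(d)=\min\Big(1,\frac{k}{d+1}\Big).
\]
The first is utilization when demand is $d$. The second is the \emph{acceptance rate}: the probability that an eligible applicant with $d$ eligible rivals receives an item. A policy does well if both are large on average.

\begin{lemma}\label{lem:risks}
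Every static threshold policy satisfies $\ST\ge\min\big(\E[\UT(D)],\,\E[\AR(D)]\big)\cdot\LP$.
\end{lemma}

\subsection{Tail Probabilities and the Poisson Distribution}

For every random variable $N$ on the non-negative integers,
\begin{align}
\E[\UT(N)]&=\frac1k\sum_{j=1}^{k}\Pr(N\ge j),\label{eq:ut}\\
\E[\AR(N)]&=1-\sum_{\ell=k}^{\infty}\Big(\frac k\ell-\frac k{\ell+1}\Big)\Pr(N\ge\ell).\label{eq:ar}
\end{align}
For constant $N$, the first identity is immediate and the second telescopes. The general case follows by taking expectations.

For $N=Z_k$, both expectations equal $\gamma_k$. To see this, write $\pi_m=\Pr(Z_k=m)$. For $m\ge1$ we have $m\pi_m=k\pi_{m-1}$, and therefore
\[
\pi_m\,\UT(m)=\pi_{m-1}\,\AR(m-1)=
\begin{cases}\pi_{m-1}&\text{if }m\le k,\\ \pi_m&\text{if }m>k.\end{cases}
\]
Summing over $m\ge1$ collects each Poisson probability except $\pi_k$ exactly once, so
\begin{equation}\label{eq:pois}
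\E[\UT(Z_k)]=\E[\AR(Z_k)]=1-\pi_k=\gamma_k.
\end{equation}

\subsection{Completing the Proof}\label{sec:finish}

Suppose that $\E[\UT(D)]=\gamma_k$. By \eqref{eq:ut} and \eqref{eq:pois}, the numbers $\Pr(D\ge j)$ and $\Pr(Z_k\ge j)$ have the same average over $j=1,\dots,k$. Hence $\Pr(D\ge j)\le\Pr(Z_k\ge j)$ for at least one such $j$. Lemma~\ref{lem:cross} then gives
\[
\Pr(D\ge\ell)\le\Pr(Z_k\ge\ell)\qquad\text{for all }\ell\ge k.
\]
By \eqref{eq:ar} and \eqref{eq:pois}, $\E[\AR(D)]\ge\E[\AR(Z_k)]=\gamma_k$. Lemma~\ref{lem:risks} now yields $\ST\ge\gamma_k\LP\ge\gamma_k\PHT$. \qed

\section{Proof of Theorem~\ref{thm:stockout}}\label{sec:stockout}

Suppose that $\Pr(D\ge k)=\Pr(Z_k\ge k)$. By Lemma~\ref{lem:cross} with $j=k$, we have $\Pr(D\ge\ell)\le\Pr(Z_k\ge\ell)$ for all $\ell\ge k$. So $\E[\AR(D)]\ge\gamma_k$ by \eqref{eq:ar} and \eqref{eq:pois}.

For $1\le j<k$ we must have $\Pr(D\ge j)>\Pr(Z_k\ge j)$, since otherwise Lemma~\ref{lem:cross} with $\ell=k$ would contradict the assumed equality. So $\E[\UT(D)]\ge\gamma_k$ by \eqref{eq:ut} and \eqref{eq:pois}. Lemma~\ref{lem:risks} gives $\ST\ge\gamma_k\LP\ge\gamma_k\PHT$. \qed

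\section{Discussion: Other Thresholds and Other Arrival Orders}\label{sec:disc}

The comparison in Section~\ref{sec:finish} works for any Poisson mean.

\begin{proposition}\label{prop:general}
Let $D$ be a sum of finitely many independent Bernoulli variables, and let $\lambda>0$. If $\E[\UT(D)]\le\E[\UT(Z_\lambda)]$, then $\Pr(D\ge\ell)\le\Pr(Z_\lambda\ge\ell)$ for all $\ell\ge k$.
\end{proposition}

\begin{proof}
By \eqref{eq:ut}, some $j\in\{1,\dots,k\}$ has $\Pr(D\ge j)\le\Pr(Z_\lambda\ge j)$. Apply Lemma~\ref{lem:cross}.
\end{proof}

\textbf{Other levels of utilization.} Suppose that a policy has expected utilization $u\in(0,1)$, and choose $\lambda$ with $\E[\UT(Z_\lambda)]=u$. The recursion $m\Pr(Z_\lambda=m)=\lambda\Pr(Z_\lambda=m-1)$ gives $\E[\AR(Z_\lambda)]=uk/\lambda$. Proposition~\ref{prop:general}, \eqref{eq:ar} and Lemma~\ref{lem:risks} then show that
\[
\ST\ge u\min(1,k/\lambda)\cdot\LP.
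\]
This recovers the guarantees for general utilization discussed by \citet[Section 5.2]{AM22}.

\textbf{Adversarial arrival order.} \citet{CDL21} choose a threshold with $\E[\UT(D)]=\Pr(D<k)$, and show that it earns this fraction of the prophet's value in any arrival order. Their main technical step bounds the fraction below by $\beta_k=\E[\UT(Z_\lambda)]$, where $\lambda$ solves $\E[\UT(Z_\lambda)]=\Pr(Z_\lambda<k)$. Proposition~\ref{prop:general} gives this bound at once. If the fraction were less than $\beta_k$, then the case $\ell=k$ would give $\Pr(D<k)\ge\Pr(Z_\lambda<k)=\beta_k$, a contradiction.

\textbf{Results not covered.} \citet{AM22} also prove a structure theorem for general Bernoulli optimization problems, and show that the rule $\E[D]=k$ guarantees $\min(\gamma_k,\frac{k}{k+1})$. We neither use nor reprove these separate results. Their proof of the second involves numerical verification, and it would be interesting to find an equally short argument for it.

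\appendix

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

On Example~\ref{ex:hard}, the prophet's value is at least $k+nW\big(1-(1-n^{-2})^n\big)$, which tends to $k+W$ as $n\to\infty$. It therefore suffices to show that $\limsup_n\ST\le\gamma_k(k+W)$ for every sequence of static threshold policies, one for each $n$.

\textbf{The limiting performance.} For $\lambda>0$, define
\[
s(\lambda)=\E[\min(Z_\lambda,k)]=\lambda\Pr(Z_\lambda<k)+k\Pr(Z_\lambda>k),\qquad
\varphi(\lambda)=s(\lambda)\Big(1+\frac W\lambda\Big).
\]
Since $\frac{d}{d\lambda}\Pr(Z_\lambda\ge j)=\Pr(Z_\lambda=j-1)$, identity \eqref{eq:ut} gives $s'(\lambda)=\Pr(Z_\lambda<k)$. Thus
\[
\varphi'(\lambda)=\Pr(Z_\lambda<k)-\frac{kW}{\lambda^2}\Pr(Z_\lambda>k),
\]
which vanishes at $\lambda=k$ by the choice of $W$. Moreover,
\[
e^{\lambda}\lambda^{1-k}\varphi'(\lambda)=\sum_{m=0}^{k-1}\frac{\lambda^{m-k+1}}{m!}-kW\sum_{m=k+1}^{\infty}\frac{\lambda^{m-k-1}}{m!}
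\]
is decreasing in $\lambda$, because the first sum has no positive exponents and the second has no negative ones. So the maximum of $\varphi$ is $\varphi(k)$, which equals $\gamma_k(k+W)$ by \eqref{eq:pois}. This maximum also bounds the limits $\varphi(0)=W$ and $\varphi(\infty)=k$.

\textbf{Passing to the limit.} Under any policy, the applicants have a common eligibility probability $q$, and demand is binomial with mean $\lambda_n=nq$. We may assume $q>0$, since otherwise $\ST=0$. An eligible applicant is accepted with a probability $\alpha$ that does not depend on her value, and $\E[\min(D,k)]=\lambda_n\alpha$. Each applicant is both accepted and of high value with probability at most $\alpha/n^2$. Hence
\[
\ST\le\E[\min(D,k)]+W\alpha=\E[\min(D,k)]\Big(1+\frac{W}{\lambda_n}\Big).
\]
Pass to a subsequence along which $\ST$ tends to its limit superior and $\lambda_n\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, then $D$ converges in distribution to $Z_\lambda$, and the right side tends to $\varphi(\lambda)$. If $\lambda\in\{0,\infty\}$, the right side is at most $\min(\lambda_n,k)(1+W/\lambda_n)$, which again tends to $\varphi(\lambda)$. In all cases, $\limsup_n\ST\le\varphi(\lambda)\le\gamma_k(k+W)$. \qed

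\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:cross}}

Let $p_1,\dots,p_n$ be the Bernoulli means, and let $G(x)=\prod_i(1-p_i+p_ix)$ be the generating function of $D$. Define
\[
r_m=\frac{\Pr(D=m)}{\Pr(Z_\lambda=m)}=e^{\lambda}\lambda^{-m}G^{(m)}(0).
\]
The support of $D$ is an interval of integers, and we first show that $\log r_m$ is concave on it. Let $m-1$ and $m+1$ lie in the support, and put $Q=G^{(m-1)}$, so that $Q(0)>0$. All roots of $G$ are real, so by Rolle's theorem all roots $x_1,x_2,\dots$ of $Q$, listed with multiplicity, are real. Therefore $Q'(x)/Q(x)=\sum_i1/(x-x_i)$ is decreasing near $0$. This gives $Q(0)Q''(0)\le Q'(0)^2$, which is the inequality $r_{m-1}r_{m+1}\le r_m^2$.

Now suppose that $\Pr(D\ge j)\le\Pr(Z_\lambda\ge j)$ but $\Pr(D\ge\ell)\ge\Pr(Z_\lambda\ge\ell)$. Then $D$ has at least as much mass as $Z_\lambda$ on each of $[0,j)$ and $[\ell,\infty)$, and hence at most as much on $[j,\ell)$. So there are integers $0\le a<j\le b<\ell\le c$ with
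\[
r_a\ge1,\qquad r_b\le1,\qquad r_c>1.
\]
The last inequality can be taken strict because $r_m=0$ for all $m>n$. Both $a$ and $c$ lie in the support of $D$, and $a<b<c$, so concavity forces $\log r_b>0$. This contradicts $r_b\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:risks}}

Let $t$ be the threshold, and put $U=\sum_i\E[(V_i-t)^+]$. Any $Y_i\in[0,1]$ satisfies $V_iY_i\le tY_i+(V_i-t)^+$, so
\begin{equation}\label{eq:lp}
\LP\le tk+U.
\end{equation}

The policy accepts $k\,\UT(D)$ applicants, and an accepted applicant $i$ contributes $t+(V_i-t)^+$. Condition on all values and tie-breaking coins. If $V_i>t$, then $i$ is eligible, and her position among the $D$ eligible applicants is uniform. She is therefore accepted with probability $\AR(D-X_i)$. Since $D-X_i$ is independent of $V_i$ and $\AR$ is non-increasing,
\begin{align*}
\ST&=tk\,\E[\UT(D)]+\sum_i\E[(V_i-t)^+]\,\E[\AR(D-X_i)]\\
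&\ge tk\,\E[\UT(D)]+U\,\E[\AR(D)].
\end{align*}
Comparing with \eqref{eq:lp} proves the lemma. All terms are non-negative, so the argument also covers $U=\infty$. \qed

\end{document}
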